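# A sharp shot law for surrogating the landscape of a known circuit on an unknown quantum state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum-enhanced classical simulation measures the input state of a known parameterized circuit and then reconstructs the expectation landscape offline. We determine how many shots this requires in the worst case. For any circuit, any observable of norm at most one and any parameter distribution, $N$ repetitions of one fixed single-copy measurement give a surrogate with mean square error at most $1/(2\sqrt N)$ for every input state. The bound does not depend on the number of qubits, the number of parameters or the size of the region. No single-copy protocol, even an adaptive one, can guarantee less than $1/(2\sqrt N+4)$ for all landscapes. Joint measurements on $k\ll N$ copies change the leading term to exactly $1/(2\sqrt{kN})$. The general protocol need not be computationally efficient. For Clifford circuits with Pauli rotations at independent uniform angles, and observables of Pauli 1-norm at most one, the same single-copy bound is attained by Bell measurements against reference states. On small patches and at constant error, their post-processing takes polynomial time.

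## I. Introduction

A classical surrogate is meant to let us use a quantum computer once and then put it away. Its value therefore depends on the cost of that one use. A landscape with more parameters has more features, so one expects it to need more measurements. This prompts the question: *how many shots does a whole landscape cost?*

Lerch et al. [1] studied this question for a known circuit acting on an unknown state. They consider near-Clifford circuits with $m$ rotation angles, in a patch of radius $O(1/\sqrt m)$. For root mean square error $\epsilon$, their protocols use $m^{O(\log(1/\epsilon))}$ shots. When the propagated Pauli operators stay local, classical shadows [2] reduce the dependence on system size to a logarithm. They leave open how the measurements should best be organized. Later work has developed Taylor and tensor-train surrogates for patches [3, 4].

In this work we show that
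$$N=\left\lceil \frac1{4\epsilon^4}\right\rceil$$
single-copy shots suffice for every known circuit, every observable of norm at most one, and every region up to the entire landscape. Both the exponent and the constant $1/4$ are asymptotically optimal. We also find the optimal tradeoff with quantum memory. These are statements about shots, and the general measurement is shown only to exist. For near-Clifford patches we give measurements of an explicit form.

The closest earlier results concern shadow tomography [5], where each of $M$ observables must be estimated. With single-copy measurements this can take exponentially many shots in the number of qubits [6]. With collective measurements, Refs. [7, 8] recently reached $O(\log^2M/\epsilon^2)$ copies, by combining the pretty good measurement with a minimax argument. We use the same two tools. Mishra, Lami and Wilde [9], extending Barnum and Knill [10], showed that this measurement at most doubles the optimal Bayesian mean square error. Their theorem already gives the fully collective endpoint $O(1/N)$ of our tradeoff. Ref. [11] uses the same measurement to make one-way quantum protocols classical under product distributions.

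These results do not show how to drive the error to zero, at a dimension-independent rate, while measuring one copy at a time. Our new step is a regularized inversion of the pretty good measurement that does so optimally. Other recent work treats the instance-dependent high-precision regime [12], post-processing for a given measurement [13], and running time for explicit lists of observables [14].

## II. Background

### A. Surrogation from measurements of the input

We consider expectation functions
$$f_\rho(\boldsymbol\alpha)=\operatorname{Tr}[\mathcal E_{\boldsymbol\alpha}(\rho)O]=\operatorname{Tr}[\rho\,O(\boldsymbol\alpha)],\qquad \|O(\boldsymbol\alpha)\|_\infty\le1. \tag{1}$$
The back-propagated observable $O(\boldsymbol\alpha)=\mathcal E_{\boldsymbol\alpha}^\dagger(O)$ is known, and the $n$-qubit state $\rho$ is not. The parameters follow a known distribution $\mathcal D$, and we write $\|g\|_{\mathcal D}^2=\mathbb E_{\boldsymbol\alpha\sim\mathcal D}\,g(\boldsymbol\alpha)^2$. A *patch* of radius $r$ is a hypercube $\boldsymbol\alpha^*+[-r,r]^m$.

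An *$(N,k)$ protocol* measures at most $N$ copies of $\rho$, in blocks of at most $k$ copies. Each block is measured with an arbitrary finite-outcome POVM, which may depend on earlier outcomes. Only classical data are kept between blocks. The output is a function $\widehat f$, which we call a surrogate. Unlike in Ref. [1], this word does not itself imply fast evaluation, and we state running times separately.

The mean square error (MSE) is $\mathbb E\|\widehat f-f_\rho\|_{\mathcal D}^2$, where the expectation is over outcomes. Its square root is the RMSE. The best guarantee that holds for all landscapes is
$$R(N,k)=\sup_{n,\,O(\cdot),\,\mathcal D}\ \ \inf_{(N,k)\text{ protocols}}\ \ \sup_\rho\ \mathbb E\|\widehat f-f_\rho\|_{\mathcal D}^2 .$$

Our upper bounds use a much smaller class. A *shadow scheme* is one POVM $\{M_z\}$ on $k$ copies, together with a Hermitian snapshot $\widehat\rho_z$ for each outcome. We repeat the POVM $B=N/k$ times, average the snapshots to get $\widehat\rho$, and output $\widehat f(\boldsymbol\alpha)=\operatorname{Tr}[\widehat\rho\,O(\boldsymbol\alpha)]$.

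### B. Pauli propagation

In Section IV we specialize to
$$U(\boldsymbol\alpha)=\prod_{i=1}^mC_i\,e^{-i\alpha_iP_i/2},\qquad O=\sum_Qa_QQ,\qquad \sum_Q|a_Q|\le1. \tag{2}$$
Here the $C_i$ are Clifford unitaries, the $P_i$ and $Q$ are Pauli operators, and $O$ has $N_{\rm Paulis}$ terms. Back-propagating a term splits it into paths, each weighted by a product of sines and cosines. Keeping the paths with at most $\kappa$ sines gives
$$\widetilde f_\rho(\boldsymbol\alpha)=\sum_Pc_P(\boldsymbol\alpha)\operatorname{Tr}[\rho P].$$

Let $M$ be the number of retained paths, and let $\epsilon_\kappa=\sup_\rho\|\widetilde f_\rho-f_\rho\|_{\mathcal D}$. For $\mathcal D$ uniform on $[-r,r]^m$ and $mr^2/3\le\kappa\le m$, Ref. [1] proves
$$M\le N_{\rm Paulis}\left(\frac{em}\kappa\right)^\kappa,\qquad \epsilon_\kappa^2\le\left(\frac{emr^2}{3\kappa}\right)^\kappa. \tag{3}$$
Taking $\kappa=m$ discards nothing, so $\epsilon_m=0$ at every radius.

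## III. General landscapes

### A. Error guarantees

Our first result assumes nothing about the gates, the depth or correlations between parameters. It is proved in Appendix A.

**Theorem 1 (General surrogation guarantee).** *Let $O(\boldsymbol\alpha)$ be any measurable family of $n$-qubit observables with $\|O(\boldsymbol\alpha)\|_\infty\le1$, and let $\mathcal D$ be any distribution. For every $N$ there is a single-copy shadow scheme such that, for every $\rho$,*
$$\mathbb E\|\widehat f-f_\rho\|_{\mathcal D}^2\le\frac1{2\sqrt N}.$$
*For every $k$ dividing $N$ there is a $k$-copy shadow scheme such that, for every $\rho$,*
$$\mathbb E\|\widehat f-f_\rho\|_{\mathcal D}^2\le\frac1{2\sqrt{kN}}+\frac2N .$$

Together with the lower bound in Theorem 3, this gives
$$\frac1{2\sqrt N+4}\le R(N,1)\le\frac1{2\sqrt N},\qquad R(N,k)=\frac{1+o(1)}{2\sqrt{kN}}\quad\text{as }N/k\to\infty. \tag{4}$$
Adaptivity and nonlinear post-processing therefore do not improve even the leading constant of the worst-case guarantee. For small $\epsilon$, the optimal number of copies for RMSE $\epsilon$ is $\Theta(\epsilon^{-2}+\epsilon^{-4}/k)$.

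Theorem 1 bears on the conjectured link between absence of barren plateaus and quantum-enhanced simulability [15]. If $\operatorname{Var}_{\boldsymbol\alpha}f_\rho\ge v$, then $\lceil2500/v^2\rceil$ single-copy shots bring the MSE down to one percent of the variance. For a known circuit with inverse-polynomial variance, polynomially many measurements thus always contain enough information. Any obstruction to a mean square surrogate must be computational.

The main ingredient is a statement about inputs drawn from a known source. In that setting the measurement does not depend on the circuit at all.

**Theorem 2 (One shadow for all observables).** *Consider a source that emits $\rho_x$ with probability $q_x$, where $x$ ranges over a finite set of any size. For every $k$ dividing $N$ there is an explicit $k$-copy shadow scheme, depending only on the source, $N$ and $k$, such that every Hermitian $A$ satisfies*
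$$\mathbb E\big(\operatorname{Tr}[A\widehat\rho]-\operatorname{Tr}[A\rho_x]\big)^2\le\left(\frac1{2\sqrt{kN}}+\frac2N\right)\mathbb E_x\operatorname{Var}_{\rho_x}(A).$$
*The expectation on the left is over $x$ and the outcomes. For $k=1$, the left side is also at most $\|A\|_\infty^2/(2\sqrt N)$.*

The reason is that the pretty good measurement acts on the labels $x$ as a reversible Markov chain. A mode with eigenvalue $\lambda$ can be recovered from $N$ shots when $\lambda\gg1/\sqrt N$. The other modes are lost, but the mean of a bounded observable has squared weight at most $\lambda$ on modes with eigenvalue below $\lambda$. What is lost is therefore of order $1/\sqrt N$.

### B. Guarantees at every parameter value

An optimizer does not visit random parameters, so it is useful to have bounds that hold everywhere. The first concerns learning from quantum data.

**Corollary 1 (Training on measured data).** *Let the inputs come from a known finite source, with arbitrary labels $y$ and a loss $\ell(\cdot,y)$ that is 1-Lipschitz. Replace each input by its $N$-shot single-copy shadow from Theorem 2. Then, for every model with $\|O(\boldsymbol\alpha)\|_\infty\le1$,*
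$$\sup_{\boldsymbol\alpha}\Big|\mathbb E\,\ell\big(\operatorname{Tr}[\widehat\rho\,O(\boldsymbol\alpha)],y\big)-\mathbb E\,\ell\big(\operatorname{Tr}[\rho_xO(\boldsymbol\alpha)],y\big)\Big|\le(4N)^{-1/4}.$$

This follows by applying Theorem 2 and the Cauchy–Schwarz inequality at each $\boldsymbol\alpha$. The population loss is preserved over the whole parameter space, including at its minima. The ansatz and the labels may be chosen after the measurements.

The second bound concerns one arbitrary input, and is proved in Appendix A.3.

**Corollary 2 (Uniform error on a patch).** *Consider a circuit of fixed unitaries and gates $e^{-i\alpha_iH}$, with $\|O\|_\infty\le1$. Suppose that, for each parameter, the sum of $2\|H\|_\infty$ over the gates that use it is at most $\gamma$. On any patch of radius $r$, there is a non-adaptive $(N,1)$ protocol such that, for every $\rho$,*
$$\mathbb E\sup_{\boldsymbol\alpha\in\text{patch}}|\widehat f(\boldsymbol\alpha)-f_\rho(\boldsymbol\alpha)|^2\le\frac{e^{2\gamma mr}}{2\sqrt N}.$$
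*Conversely, for $r\le1$ and large $mr$, some circuit with $\gamma=1$ needs $2^{\Omega(mr)}$ single-copy shots to reach uniform error $1/10$ with probability $2/3$.*

At the radius $O(1/m)$ of Ref. [1], a number of shots independent of $m$ thus controls all points simultaneously. The largest radius at which $\operatorname{poly}(m)$ single-copy shots always suffice for constant uniform error is $\Theta(\log m/m)$.

## IV. Near-Clifford patches

### A. Sample complexity lower bound

The hardest landscapes already occur among the circuits of Eq. (2). The following is proved in Appendix B.

**Theorem 3 (Optimality).** *Let $1\le k\le N$ and $m=\lceil\sqrt{kN}\rceil+1$. There are a circuit of $m$ Pauli rotations, a Pauli observable and a distribution $\mathcal D$ such that every $(N,k)$ protocol has*
$$\sup_\rho\ \mathbb E\|\widehat f-f_\rho\|_{\mathcal D}^2\ge\frac1{2\sqrt{kN}+4}.$$
*If $\mathcal D$ is instead uniform on the patch of radius $1/\sqrt m$ around zero, the same circuit gives one sixth of this bound.*

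In the worst case, a small near-Clifford patch is thus as costly as an arbitrary full landscape, up to a constant factor. The hard landscape depends on $N$ and $k$. For a fixed landscape the MSE eventually decays as $1/N$, with a prefactor that depends on the landscape.

### B. Explicit measurements

The operators $P\otimes P$ commute for all Paulis $P$. A Bell measurement of $\rho\otimes\sigma$ uses one layer of CNOTs and one of Hadamards. It returns, for every $P$ at once, a sign with mean $\operatorname{Tr}[\rho P]\operatorname{Tr}[\sigma P]$.

Bell measurements of two copies were used for Pauli estimation in Ref. [16], and Bell measurements against a known "mimicking" state in Ref. [17]. We show that one distribution of reference states serves all inputs in mean square. The proof is in Appendix C.

**Theorem 4 (Surrogation by Bell measurements).** *Consider Eq. (2), with $\mathcal D$ uniform on $[-r,r]^m$ and any truncation order $\kappa$.*

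*(a) Let $\mathcal S$ be any nonempty closed set of states. For every $N$ there is a distribution on at most $M+1$ states of $\mathcal S$ with the following property. For every $\rho\in\mathcal S$, $N$ Bell measurements against references drawn from it give RMSE at most $(4N)^{-1/4}+\epsilon_\kappa$. Given the distribution and the references' values on the retained Paulis, the surrogate can be built and evaluated in time $\operatorname{poly}(M,m,n,N)$.*

*(b) Let $0<\epsilon\le1$ with $\epsilon_\kappa\le\epsilon$. Let $\rho_1,\dots,\rho_T$ be unknown inputs that can be prepared on demand. There is a protocol that finds its own references and runs in classical time $\operatorname{poly}(M,m,n,T,1/\epsilon,\log(1/\delta))$. Outside an event of probability $\delta$, it gives each input a surrogate of RMSE at most $4\epsilon$, using*
$$O\!\left(\frac T{\epsilon^4}\log\frac{2T}\delta+\frac M{\epsilon^6}\log\frac{2MT}\delta\right)$$
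*state preparations in total.*

With $\kappa=m$, part (a) attains the single-copy bound of Theorem 1. Since the references lie in $\mathcal S$, they are no harder to prepare than the possible inputs. For $r=O(1/\sqrt m)$ and constant error, Eq. (3) makes $M$ polynomial in $m$ and $N_{\rm Paulis}$, so the classical cost is polynomial too. Part (a) does not give a fast way to find the references. Part (b) does, and its cost proportional to $M$ is shared among all the inputs.

## V. Discussion

For a known circuit and a bounded observable, the worst-case measurement cost of a mean square surrogate is fixed by the precision and the quantum memory alone. The growth with $m$ in earlier bounds comes from estimating every retained term without bias. Once a controlled bias is allowed, the components that are hard to measure can be dropped, because they contribute little to the landscape.

Three limitations remain:

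- Theorem 1 bounds neither the size of the measurement circuit nor the time to evaluate the surrogate.
- The circuit must be known, so the result does not cover landscapes that are accessible only as a black box.
- For a single arbitrary input, a small MSE need not imply accuracy along an optimization path. Corollary 2 shows that uniform accuracy can cost exponentially more.

It would be interesting to find other circuit families for which the rate in Eq. (4) is attained by measurements as simple as those of Theorem 4.

## References

[1] S. Lerch, R. Puig, M. S. Rudolph, A. Angrisani, T. Jones, M. Cerezo, S. Thanasilp and Z. Holmes, *Efficient quantum-enhanced classical simulation for patches of quantum landscapes*, arXiv:2411.19896.

[2] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[3] S. Meyer, F. Scala, F. Tacchino and A. Lucchi, arXiv:2507.06344.

[4] S. R. Nair and C. Ferrie, arXiv:2604.25631.

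[5] S. Aaronson, *Shadow tomography of quantum states*, STOC 2018.

[6] S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.

[7] F. G. Jeronimo, Q. Huang and L. Liu, arXiv:2608.06345.

[8] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, arXiv:2610.06781.

[9] H. K. Mishra, L. Lami and M. M. Wilde, *Near-optimal performance of square-root measurement for general score functions and quantum ensembles* (2025).

[10] H. Barnum and E. Knill, J. Math. Phys. **43**, 2097 (2002).

[11] N. G. Boddu, R. Jain and H.-H. Lin, *On relating one-way classical and quantum communication complexities*, Quantum (2023).

[12] S. Chen, W. Gong and S. Zhou, arXiv:2602.04952.

[13] A. Caprotti, J. Morris and B. Dakić, arXiv:2601.16266.

[14] *The One and the Many: Polynomial-Time Shadow Tomography*, arXiv:2612.32995.

[15] M. Cerezo et al., *Does provable absence of barren plateaus imply classical simulability?*, arXiv:2312.09121.

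[16] H.-Y. Huang, R. Kueng and J. Preskill, Phys. Rev. Lett. **126**, 190505 (2021).

[17] R. King, D. Gosset, R. Kothari and R. Babbush, PRX Quantum **6**, 010336 (2025).

[18] G. Pisier, *The operator Hilbert space OH, complex interpolation and tensor norms*, Mem. Amer. Math. Soc. **122** (1996).

[19] M. Sion, Pacific J. Math. **8**, 171 (1958).

[20] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[21] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

## Appendix A: General surrogation guarantee

The bias–variance tradeoff below was suggested by Pisier's interpolation between minimal and maximal operator spaces [18]. The proof does not use that theory.

For $B\ge1$ and $\lambda\in[0,1]$, define
$$D(\lambda)=1-\lambda^2+B\lambda^2,\qquad \theta_B=\max_{\lambda\in[0,1]}\frac{\lambda(1-\lambda^2)}{D(\lambda)}.$$
We have $D(\lambda)\ge2\lambda\sqrt{B(1-\lambda^2)}$. The maximized function is therefore at most $\sqrt{1-\lambda^2}/(2\sqrt B)$, and it vanishes at $\lambda=0$. Also, $\lambda(1+\lambda)\le\lambda(1-\lambda^2)+2\lambda^2$ and $D(\lambda)\ge B\lambda^2$. Hence
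$$\theta_B<\frac1{2\sqrt B},\qquad \frac{\lambda(1+\lambda)}{D(\lambda)}\le\theta_B+\frac2B. \tag{A1}$$

### 1. Known sources: Proof of Theorem 2

**The measurement.** Assume that all $q_x>0$. Put $\omega_x=\rho_x^{\otimes k}$ and $\tau=\sum_xq_x\omega_x$. Let $\Pi$ project onto the support of $\tau$, which contains the support of every $\omega_x$. With inverse powers taken on this support, the pretty good measurement is
$$M_z=q_z\,\tau^{-1/2}\omega_z\tau^{-1/2}+q_z(I-\Pi).$$
Its transition matrix is
$$K(x,z)=\operatorname{Tr}[\omega_xM_z]=q_z\operatorname{Tr}[W_xW_z],\qquad W_x=\tau^{-1/4}\omega_x\tau^{-1/4}.$$
We let $K$ act on real functions in $L^2(q)$ by $(Kg)(x)=\sum_zK(x,z)g(z)$.

Define $(JX)(x)=\operatorname{Tr}[W_xX]$ on Hermitian matrices with the Hilbert–Schmidt inner product. Then $J^*g=\sum_zq_zg(z)W_z$, so $K=JJ^*$. The matrix $K$ is also stochastic, with stationary distribution $q$. It therefore has an orthonormal eigenbasis $\phi_l$, with eigenvalues $\lambda_l\in[0,1]$.

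**The snapshots.** With $B=N/k$, set
$$G=BK\big(I+(B-1)K^2\big)^{-1},\qquad \widehat\rho_z=\sum_xG(z,x)\rho_x .$$

**The spectral weight of an observable.** Fix $A$, and let $\bar A$ be its average over the $k$ copies. Expand
$$a(x):=\operatorname{Tr}[A\rho_x]=\operatorname{Tr}[\bar A\omega_x]=\sum_la_l\phi_l(x).$$
Then $a=JX$ for $X=\tau^{1/4}\bar A\tau^{1/4}$, so $a_l=\langle J^*\phi_l,X\rangle$. The matrices $J^*\phi_l$ are orthogonal, with squared norms $\lambda_l$. In particular $a_l=0$ when $\lambda_l=0$, and we omit such terms. Bessel's inequality followed by Cauchy–Schwarz gives
$$\sum_l\frac{a_l^2}{\lambda_l}\le\operatorname{Tr}[\tau^{1/2}\bar A\tau^{1/2}\bar A]\le\operatorname{Tr}[\tau\bar A^2]=\sum_la_l^2+\frac1k\,\mathbb E_x\operatorname{Var}_{\rho_x}(A). \tag{A2}$$

**The error.** Outcome $z$ yields the estimate $h(z)=\operatorname{Tr}[A\widehat\rho_z]=(Ga)(z)$. Given $x$, this has mean $(Kh)(x)$. By stationarity, its conditional variance averaged over $x$ is $\|h\|^2-\|Kh\|^2$, with norms in $L^2(q)$. The MSE after $B$ independent repetitions is thus
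$$\Delta=\|Kh-a\|^2+\frac{\|h\|^2-\|Kh\|^2}B.$$
The coefficients of $h$ are $h_l=B\lambda_la_l/D(\lambda_l)$. Substituting them gives
$$\Delta=\sum_la_l^2\,\frac{(1-\lambda_l^2)^2+B\lambda_l^2(1-\lambda_l^2)}{D(\lambda_l)^2}=\sum_la_l^2\,\frac{1-\lambda_l^2}{D(\lambda_l)}.$$

For $k=1$, Eq. (A2) implies
$$\Delta\le\theta_N\sum_l\frac{a_l^2}{\lambda_l}\le\theta_N\|A\|_\infty^2. \tag{A3}$$
For any $k$, Eqs. (A1) and (A2) imply
$$\Delta=\sum_l\frac{a_l^2(1-\lambda_l)}{\lambda_l}\cdot\frac{\lambda_l(1+\lambda_l)}{D(\lambda_l)}\le\left(\frac{\theta_B}k+\frac2N\right)\mathbb E_x\operatorname{Var}_{\rho_x}(A). \tag{A4}$$
Both claims follow from $\theta_B<1/(2\sqrt B)$ and $k\sqrt B=\sqrt{kN}$. ∎

### 2. Arbitrary inputs: Proof of Theorem 1

We use the following case of Sion's minimax theorem [19]. Let $\mathcal C$ and $\Omega$ be convex sets in finite-dimensional spaces, with $\Omega$ compact. If $F$ is continuous, convex on $\mathcal C$ and affine on $\Omega$, then $\inf_{\mathcal C}\max_\Omega F=\max_\Omega\inf_{\mathcal C}F$.

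The functions $\boldsymbol\alpha\mapsto\operatorname{Tr}[XO(\boldsymbol\alpha)]$, for Hermitian $X$, form a finite-dimensional subspace of $L^2(\mathcal D)$. For a shadow scheme, let $h_z$ be the function given by $X=\widehat\rho_z$, and put
$$Y=\sum_zM_z\otimes h_z,\qquad S=\sum_z\|h_z\|_{\mathcal D}^2\,M_z .$$
The set $\mathcal C$ of achievable pairs $(Y,S)$ is convex, because a random choice between two schemes in each block is again a scheme.

On input $\rho$, one block has mean $t=\sum_z\operatorname{Tr}[M_z\rho^{\otimes k}]h_z$ and second moment $s=\operatorname{Tr}[S\rho^{\otimes k}]$. These are linear in $Y$ and $S$, respectively. The MSE is
$$\|t-f_\rho\|_{\mathcal D}^2+\frac{s-\|t\|_{\mathcal D}^2}B.$$
This is convex in $(Y,S)$, since its quadratic part is $(1-1/B)\|t\|_{\mathcal D}^2$.

On unit-trace states, the MSE is also a linear function of $\rho^{\otimes2k}$. It therefore extends to an affine function $F$ on the compact set $\Omega=\operatorname{conv}\{\rho^{\otimes2k}\}$. Each point of $\Omega$ is a finite mixture $\sum_xq_x\rho_x^{\otimes2k}$, and at that point $F$ is the MSE averaged over the corresponding source.

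For this source, take the scheme of Theorem 2. Apply Eq. (A3) or (A4) with $A=O(\boldsymbol\alpha)$, and average over $\boldsymbol\alpha$. This shows that $\inf_{\mathcal C}F\le\theta_N$ for $k=1$, and $\inf_{\mathcal C}F\le\theta_B/k+2/N$ in general.

By Sion's theorem, the same bounds hold for $\inf_{\mathcal C}\max_\Omega F$. The first inequality in Eq. (A1) is strict, so some scheme meets the bounds of Theorem 1 for every $\rho$. ∎

### 3. Uniform error: Proof of Corollary 2

**Upper bound.** The function $O(\boldsymbol\alpha)$ is entire. Differentiating a gate inserts a commutator with its generator $H$, which multiplies the norm by at most $2\|H\|_\infty$. By the product rule,
$$A_{\boldsymbol\nu}=\gamma^{-|\boldsymbol\nu|}\,\partial^{\boldsymbol\nu}O(\boldsymbol\alpha^*)$$
has norm at most one for every multi-index $\boldsymbol\nu\in\mathbb N^m$.

Apply Theorem 1 to this family, with the product Poisson distribution
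$$\pi(\boldsymbol\nu)=e^{-\gamma mr}\frac{(\gamma r)^{|\boldsymbol\nu|}}{\boldsymbol\nu!}.$$
We obtain estimates $\widehat b_{\boldsymbol\nu}$ of $b_{\boldsymbol\nu}=\operatorname{Tr}[\rho A_{\boldsymbol\nu}]$ with $\mathbb E\|\widehat b-b\|_\pi^2\le1/(2\sqrt N)$. Define
$$\widehat f(\boldsymbol\alpha)=\sum_{\boldsymbol\nu}\gamma^{|\boldsymbol\nu|}\,\widehat b_{\boldsymbol\nu}\,\frac{(\boldsymbol\alpha-\boldsymbol\alpha^*)^{\boldsymbol\nu}}{\boldsymbol\nu!}.$$
This converges absolutely on the patch, because $\widehat b\in L^2(\pi)$. At every point of the patch,
$$|\widehat f-f_\rho|\le e^{\gamma mr}\sum_{\boldsymbol\nu}\pi(\boldsymbol\nu)\,|\widehat b_{\boldsymbol\nu}-b_{\boldsymbol\nu}|\le e^{\gamma mr}\|\widehat b-b\|_\pi .$$
Squaring and taking expectations proves the bound.

**Lower bound.** Ref. [6] shows that estimating all $n$-qubit Pauli expectations to error $1/10$, with probability $2/3$, takes $\Omega(2^n)$ adaptive single-copy measurements.

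Add a qubit, labelled $0$, in the state $|+\rangle$, and take $O=X_0$. Use the $3n$ generators $Z_0X_j$, $Z_0Y_j$, $Z_0Z_j$, together with $Z_0$. Repeat each rotation $\lceil\pi/(2r)\rceil\le3/r$ times with separate parameters, so that its total angle can reach $\pi/2$ within $[-r,r]^m$. We can take $n=\Omega(mr)$, setting any spare parameters to zero.

Given a Pauli string $P$, set the total angle of $Z_0P_j$ to $\pi/2$ for each non-identity factor $P_j$, and set the others to zero. Each active rotation appends $P_j$ and exchanges $X_0$ with $Y_0$, up to a sign. The $Z_0$ rotation restores $X_0$ if necessary. At this point of the patch $f=\pm\operatorname{Tr}[\rho P]$, with a known sign. A uniform surrogate therefore solves the problem of Ref. [6]. ∎

## Appendix B: Optimality: Proof of Theorem 3

We combine a Fisher information bound in the spirit of Gill and Massar [20] with a spherical form of the van Trees argument [21]. Both are proved here.

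### 1. The landscape

Let $\Gamma_0,\dots,\Gamma_m$ be pairwise anticommuting Paulis on $n=\lceil m/2\rceil$ qubits. Take $O=\Gamma_0$ and $U=R_1\cdots R_m$, where $R_a=e^{-i\alpha_aP_a/2}$ and $P_a=i\Gamma_0\Gamma_a$. Then
$$R_a^\dagger\Gamma_0R_a=\cos\alpha_a\,\Gamma_0+\sin\alpha_a\,\Gamma_a,$$
and $R_a$ commutes with $\Gamma_b$ for $b\ne0,a$.

For a unit vector $v\in\mathbb R^m$, write $\Gamma_v=\sum_{a\ge1}v_a\Gamma_a$. Since $\Gamma_v^2=I$, the matrix $\rho_v=(I+\Gamma_v)/2^n$ is a state. Its landscape is
$$f_{\rho_v}=\sum_{a=1}^mv_ac_a,\qquad c_a(\boldsymbol\alpha)=\sin\alpha_a\prod_{b<a}\cos\alpha_b .$$

We consider two distributions.

- If $\mathcal D$ is uniform on the $m$ points $(\pi/2)\mathbf e_a$, the $c_a$ are orthogonal and $\|c_a\|_{\mathcal D}^2=1/m$.
- If $\mathcal D$ is uniform on the patch of radius $r=1/\sqrt m$, the $c_a$ are again orthogonal, since $c_ac_b$ is odd in $\alpha_b$ for $a<b$. From $r^2/3-r^4/15\le\mathbb E\sin^2\alpha_a\le r^2/3$ we get
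$$\|c_a\|_{\mathcal D}^2\ge\frac4{15m}\left(1-\frac1{3m}\right)^{m-1}\ge\frac8{45m}>\frac1{6m}.$$

Projecting a surrogate onto the span of the $c_a$ gives an estimator $\widehat v$ with
$$\|\widehat f-f_{\rho_v}\|_{\mathcal D}^2\ge\min_a\|c_a\|_{\mathcal D}^2\;|\widehat v-v|^2. \tag{B1}$$
We draw $v$ uniformly from the sphere. Under this prior it suffices to consider protocols with no internal randomness, since we may condition on the random seed.

### 2. Information in one block

Consider a POVM element $E$ on $j$ copies, with $p(v)=\operatorname{Tr}[E\rho_v^{\otimes j}]$. Let $\Pi_0$ project onto the subspace where $\Gamma_v=+1$ on every copy. Let $\Pi_1$ project onto the subspace where $\Gamma_v=-1$ on exactly one copy. With $d_0=\operatorname{Tr}\Pi_0$, we have
$$\rho_v^{\otimes j}=\Pi_0/d_0,\qquad \operatorname{Tr}\Pi_1=jd_0 .$$

For a unit vector $u\perp v$, let $L_u$ be the sum of $\Gamma_u$ over the $j$ copies. As $\Gamma_u$ anticommutes with $\Gamma_v$, we have $\partial_u\rho_v=\frac12\{\Gamma_u,\rho_v\}$. Consequently,
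$$\partial_up=\frac{\operatorname{Re}\operatorname{Tr}[EL_u\Pi_0]}{d_0}.$$

Each term of $L_u$ flips the value of $\Gamma_v$ on one copy. Hence $L_u\Pi_0=\Pi_1L_u\Pi_0$ and $\Pi_0L_u^2\Pi_0=j\Pi_0$, which together give $L_u\Pi_0L_u\le j\Pi_1$. By Cauchy–Schwarz,
$$(\partial_up)^2\le\frac{\operatorname{Tr}[E\Pi_0]\,\operatorname{Tr}[EL_u\Pi_0L_u]}{d_0^2}\le p\,\frac{j\operatorname{Tr}[E\Pi_1]}{d_0}.$$
The right side does not depend on $u$, so it also bounds $|\nabla p|^2$, where $\nabla$ is the gradient on the sphere. In particular $\nabla p=0$ wherever $p=0$. Summing over the outcomes with $p>0$ gives
$$\sum_E\frac{|\nabla p|^2}p\le j^2 .$$

Now let $\Lambda(z|v)$ be the probability of the full adaptive record $z$. Its score $\nabla\log\Lambda$ is a sum of block scores. Each has mean zero given $v$ and the earlier outcomes, so the cross terms vanish. The block sizes satisfy $j_t\le k$ and $\sum_tj_t\le N$. Therefore
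$$\mathbb E|\nabla\log\Lambda|^2\le\mathbb E\sum_tj_t^2\le kN. \tag{B2}$$

### 3. From information to error

The best estimator of $v$ is the posterior mean $h(z)=\mathbb E[v|z]$. Put $\beta=\mathbb E|h|^2=\mathbb E[h\cdot v]$, so that its MSE is $1-\beta$. The component $h_\perp$ of $h$ orthogonal to $v$ satisfies
$$\mathbb E|h_\perp|^2=\beta-\mathbb E(h\cdot v)^2\le\beta-\beta^2 .$$

For a fixed vector $h$, the function $v\mapsto h\cdot v$ has spherical gradient $h_\perp$ and spherical Laplacian $-(m-1)\,h\cdot v$. Integrating by parts against $\Lambda(z|v)$, summing over $z$ and using Eq. (B2) gives
$$(m-1)\beta=\mathbb E[h_\perp\cdot\nabla\log\Lambda]\le\sqrt{kN\,\beta(1-\beta)}.$$
It follows that every estimator has
$$\mathbb E|\widehat v-v|^2\ge1-\beta\ge\frac{(m-1)^2}{kN+(m-1)^2}.$$

Write $s=\sqrt{kN}$ and $g=m-1=\lceil s\rceil$. Then $s^2+g^2\le2sg+1$, so
$$\frac{1-\beta}m\ge\frac{g^2}{(g+1)(s^2+g^2)}\ge\frac1{(1+1/g)(2s+1/g)}\ge\frac1{2s+4}.$$
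Together with Eq. (B1), this proves both claims. ∎

## Appendix C: Bell measurements: Proof of Theorem 4

### 1. Reduction to weighted Pauli estimation

Let $\Phi_\omega(\boldsymbol\alpha)$ be the trigonometric weight of a path $\omega$. Consider all the paths that start from one Pauli $Q$. They satisfy $\sum_\omega\Phi_\omega^2=1$, because each split preserves this sum. They are also orthogonal under $\mathcal D$, as observed in Ref. [1]: at the first gate where two paths differ, their product contains the odd factor $\sin\alpha_i\cos\alpha_i$.

Define
$$p_P=\sum_Q|a_Q|\sum_{\text{retained }\omega:\ Q\to\pm P}\mathbb E\,\Phi_\omega^2,\qquad\text{so that}\qquad\sum_Pp_P\le1 .$$
At most $M$ Paulis occur. Write $x_P=\operatorname{Tr}[\rho P]$. Given estimates $\widehat x_P$, we output $\widehat f=\sum_Pc_P\widehat x_P$. Cauchy–Schwarz over $Q$, followed by orthogonality, gives
$$\|\widehat f-\widetilde f_\rho\|_{\mathcal D}^2\le\sum_Pp_P(\widehat x_P-x_P)^2. \tag{C1}$$
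Truncation adds at most $\epsilon_\kappa$ to the RMSE.

### 2. An optimal reference distribution: Proof of part (a)

For a distribution $\mu$ on $\mathcal S$, put $u_P=\mathbb E_{\sigma\sim\mu}\operatorname{Tr}[\sigma P]^2$. The achievable vectors $u$ form a compact convex set. Choose one that maximizes
$$\Psi(u)=\sum_Pp_P\int_0^{u_P}\frac{dt}{(1+Nt^2)^2}.$$
By Carathéodory's theorem, it is realized by a distribution $\mu$ on at most $M+1$ states. Mixing a small amount of any $\rho\in\mathcal S$ into $\mu$ cannot increase $\Psi$. Hence
$$\sum_Pp_P\frac{x_P^2}{(1+Nu_P^2)^2}\le\sum_Pp_P\frac{u_P}{(1+Nu_P^2)^2}. \tag{C2}$$

In shot $t$, draw $\sigma_t\sim\mu$ and measure $\rho\otimes\sigma_t$ in the Bell basis. Let $b_{t,P}$ be the observed eigenvalue of $P\otimes P$, and set
$$\widehat x_P=\frac{u_P}{1+Nu_P^2}\sum_{t=1}^N\operatorname{Tr}[\sigma_tP]\,b_{t,P}.$$
The summands are independent, with mean $x_Pu_P$ and second moment $u_P$. Adding squared bias and variance gives
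$$\mathbb E(\widehat x_P-x_P)^2\le\frac{x_P^2+Nu_P^3}{(1+Nu_P^2)^2}.$$
By Eq. (C2),
$$\mathbb E\sum_Pp_P(\widehat x_P-x_P)^2\le\sum_Pp_P\frac{u_P}{1+Nu_P^2}\le\frac1{2\sqrt N}.$$
Eq. (C1) now gives the error bound. Each $b_{t,P}$ is computed from the outcome in time $O(n)$, and $\widehat f$ is a sum over $M$ paths. This gives the running time. ∎

### 3. Finding references from the inputs: Proof of part (b)

Put $\eta=\epsilon^2/4$. We maintain a library of earlier inputs $\sigma_1,\dots,\sigma_L$, initially empty. Each has a table of numbers $y_{l,P}\in[-1,1]$ that estimate $\operatorname{Tr}[\sigma_lP]$ to within $\eta$. Let $w_P=\sum_ly_{l,P}^2$, and call $P$ *covered* if $w_P\ge1$. For each input $\rho$ we proceed as follows.

1. Estimate $\xi=\sum_{P\text{ uncovered}}p_Px_P^2$ to within $\epsilon^2$. A Bell measurement of $\rho\otimes\rho$ gives the unbiased statistic $\sum_{P\text{ uncovered}}p_Pb_P\in[-1,1]$. We use $O(\epsilon^{-4}\log(2T/\delta))$ shots.
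2. If the estimate exceeds $2\epsilon^2$, measure each retained Pauli directly to accuracy $\eta$, using $O(M\epsilon^{-4}\log(2MT/\delta))$ shots. Output this table as $\widehat x$, and add $\rho$ to the library.
3. Otherwise, make $\lceil\epsilon^{-2}\rceil$ Bell measurements against each $\sigma_l$, with mean outcomes $\bar b_{l,P}$. Output $\widehat x_P=\sum_ly_{l,P}\bar b_{l,P}/w_P$ for covered $P$, and $\widehat x_P=0$ for the rest.

By Hoeffding's inequality and a union bound, all estimates in steps 1 and 2 have the stated accuracy with probability at least $1-\delta$. We condition on this event, which does not involve the outcomes of step 3.

**Size of the library.** Step 2 occurs only when $\xi>\epsilon^2$. Consider the potential $\sum_Pp_P\min(w_P,2)$, which is at most $2$. A new table $y$ raises it by at least
$$\sum_{P\text{ uncovered}}p_Py_P^2\ge(\sqrt\xi-\eta)^2\ge\frac{9\epsilon^2}{16}.$$
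Thus $L\le4/\epsilon^2$ throughout. Step 2 is used at most this many times, and step 3 costs $O(\epsilon^{-4})$ shots per input. This gives the stated total.

**Accuracy.** In step 2, the right side of Eq. (C1) is at most $\eta^2$. In step 3, the uncovered Paulis contribute $\xi\le3\epsilon^2$. Each covered Pauli has variance at most $\epsilon^2/w_P\le\epsilon^2$. Its bias is
$$\frac{x_P}{w_P}\sum_ly_{l,P}\big(\operatorname{Tr}[\sigma_lP]-y_{l,P}\big),$$
whose square is at most $L\eta^2/w_P\le\epsilon^2/4$ by Cauchy–Schwarz. In either case the RMSE is at most $\sqrt{17/4}\,\epsilon+\epsilon_\kappa\le4\epsilon$. All the classical computations are sums over the retained paths, the library and the shots, so they take polynomial time. ∎
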